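# Inverting bijective neural operators is exponentially hard without randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bijective neural operators are attractive for inverse problems because the equation $F(u)=g$ always has exactly one solution. We ask whether that solution can be found when $F$ and $F^{-1}$ are both Lipschitz, so that the problem is also stable. We first prove an exponential lower bound. For operators of rank $N$ and bi-Lipschitz constant $L$, every deterministic method needs $\exp(c\min\{N^{1/15},L^{1/6}\})$ exact evaluations of $F$ and its derivatives to reduce the initial residual at all. This already holds for volume-preserving flows with two ReLU coupling layers. The proof rests on a new geometric theorem: $T$ points of a Hilbert space, chosen one at a time by an adversary who sees all earlier images, can be embedded irrevocably with dimension and distortion polylogarithmic in $T$, however widely their mutual distances vary. Finally, we show that a randomized method inverts every volume-preserving bi-Lipschitz operator with polynomially many evaluations. Randomness therefore gives an exponential advantage in solving well-conditioned nonlinear equations.

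## 1 Introduction

Furuya, Puthawala, Lassas and de Hoop [12] gave conditions under which neural operators are injective or bijective. Their Theorem 3 represents the inverse of a bijective integral operator on a compact set by covering the set with small balls and gluing local inverses. The construction needs a known preimage in every ball, and there may be exponentially many balls. They identify algorithms for constructing inverses as an important remaining task.

The natural hope is that stability makes inversion tractable. For linear operators it does, since the cost of an iterative solver is controlled by the condition number. For a nonlinear bi-Lipschitz bijection, the residual $\|F(u)-g\|$ has no spurious local minimum and is comparable to the distance from the solution. We show that this is still not enough for any deterministic method.

### 1.1 Our contribution

**(A)** We prove an exponential lower bound for deterministic inversion of stably bijective neural operators (Theorem 1, Section 2). The method may use exact real arithmetic, derivatives of all orders, and unlimited computation between evaluations.

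**(B)** We prove an online dimension reduction theorem against adaptive adversaries, with polylogarithmic dimension and distortion and no dependence on the aspect ratio (Theorem 2, Section 3).

**(C)** We give a randomized inversion method whose cost is polynomial in the rank, the bi-Lipschitz constant and the oscillation of the Jacobian determinant (Theorem 3, Section 4). It applies to all the hard instances in (A).

### 1.2 Related works

**Inversion.** Residual layers with contractive branches are inverted by fixed-point iteration [4]. Gradient descent also succeeds when the derivative of a bi-Lipschitz bijection is Lipschitz, at a cost depending on that extra constant [25]. Furuya et al. [13] factor $C^1$ bi-Lipschitz layers on bounded sets into near-identity layers, up to a reflection, and each factor can be inverted by iteration. These results give no cost bound in terms of rank and conditioning alone.

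**Lower bounds.** Hirsch, Papadimitriou and Vavasis [15] proved exponential lower bounds for Brouwer fixed points, where no stability is assumed. Jordan et al. [18] showed that deterministic methods for finding Goldstein stationary points must depend on the dimension, and Kornowski [20] obtained an exponential lower bound. In those two works the adversary builds a scalar Lipschitz function. Ours must reveal a full vector at each query and keep every pair of answers apart. The separation we obtain resembles the one for computing volumes of convex bodies [3, 11].

**Online embeddings.** Online metric embeddings are studied in [16, 24, 7], and the deterministic Euclidean embedding of [7] has unrestricted dimension. Linear Johnson–Lindenstrauss maps [17] fail on adaptively chosen inputs [14]. Terminal embeddings [22] preserve distances from new points to a fixed set, but not distances between new points.

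**Borrowed ideas.** We use the dyadic organization of time of Bentley and Saxe [5], the graph decomposition of Linial and Saks [21], Nash's successive corrections of a metric defect [23], and Klee's extension by shears [19]. The harmonic sum in Lemma 2 is in the spirit of [9]. Rapid mixing on measure-preserving bi-Lipschitz images of convex bodies was proved, under a curvature assumption, by Abbasi-Yadkori et al. [1]. Theorem 3 adapts that mechanism to nonsmooth inversion. The main novelty lies in Theorems 1 and 2.

### 1.3 Networks considered and notation

Let $\{\varphi_k\}$ be an orthonormal basis of $L^2(D)$, and write $\mathbf u=(\langle u,\varphi_k\rangle)_{k\le N}$.

**Definition 1 (Stably bijective neural operators).** For $L,\kappa\ge1$, the class $\mathcal F(N,L,\kappa)$ consists of the operators
$$F(u)=u+\sum_{k\le N}\big(f(\mathbf u)-\mathbf u\big)_k\,\varphi_k ,$$
where $f:\mathbb R^N\to\mathbb R^N$ is a bijective ReLU network, $f$ and $f^{-1}$ are $L$-Lipschitz, and
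$$\operatorname{ess\,sup}|\det f'|\le\kappa\operatorname{ess\,inf}|\det f'|.$$

Such an $F$ is the identity plus a compact nonlinear operator, as in [12, Section 4]. It is an $L$-bi-Lipschitz bijection of $L^2(D)$. Given an orthogonal splitting of $\mathbb R^N$, an *additive coupling layer* [10] is a map $(a,b)\mapsto(a,b+g(a))$. Compositions of these layers preserve volume, so they have $\kappa=1$.

**Definition 2 (Inversion methods).** A *deterministic method* knows the basis, the parameters $N,L,\kappa$ and the right-hand side. It chooses query points $u\in L^2(D)$ successively and receives the germ of $F$ at each one. Each query, and the final output, is an arbitrary function of the previous answers.

The germ determines $F(u)$ and all derivatives at $u$ that exist, together with their adjoints.

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. The letters $c,C$ denote positive absolute constants.

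## 2 Deterministic inversion of bijective neural operators

**Theorem 1.** *Let $N,L\ge C$. Consider any deterministic method making at most*
$$\exp\big(c\min\{N^{1/15},L^{1/6}\}\big)$$
*queries to solve $F(u)=\varphi_1$. There is $F\in\mathcal F(N,L,1)$, composed of two additive coupling layers and satisfying $F(0)=0$, such that every queried point $u$, and also the output, satisfies*
$$\|F(u)-\varphi_1\|_{L^2(D)}\ \ge\ 1=\|F(0)-\varphi_1\|_{L^2(D)} .$$

See Appendix A for the proof. Taking $L=N^{2/5}$ gives the bound $\exp(cN^{1/15})$. Already for $L=(\log N)^{12}$ the bound is superpolynomial in $N$.

**Remark 1.**

(i) The theorem covers Newton, Landweber and continuation methods. It also covers any fixed unrolled network that interleaves trained layers with calls to $F$ and its adjoint derivative.

(ii) The hard operator can be taken $C^\infty$ instead of piecewise affine.

(iii) Exponentially many evaluations suffice. At residual $\rho$, the solution lies within distance $L\rho$. Searching a $\rho/(2L)$-net of that ball in the first $N$ coordinates halves the residual with at most $(1+4L^2)^N$ evaluations.

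The idea comes from the Hilbert hotel phenomenon used in [12, Section 3.2]. The shift $\varphi_k\mapsto\varphi_{k+1}$ preserves all distances and misses the direction $\varphi_1$. No bi-Lipschitz map of $\mathbb R^N$ into itself can miss a direction. We show that one can nevertheless appear to do so for exponentially many adaptive queries.

To achieve this, we answer all queries inside a proper subspace while approximately preserving distances. The next proposition then turns the answers into an actual bijection.

**Proposition 1.** *Let $T\ge2$, let $n\ge C\log T$ be even, and let $x_1,\dots,x_T\in\mathbb R^n$ be distinct. Suppose that $y_1,\dots,y_T\in\mathbb R^n$ satisfy*
$$\Delta^{-1}|x_s-x_t|\le|y_s-y_t|\le|x_s-x_t| .$$
*Then there is a $169\Delta$-bi-Lipschitz composition $f$ of two additive ReLU coupling layers such that $f(x)=y_t+(x-x_t)$ near each $x_t$.*

See Appendix A.1 for the proof.

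## 3 Online dimension reduction

The main difficulty is that each answer must be given before the next query is known.

**Theorem 2.** *Let $H$ be a real Hilbert space and $T\ge2$. There are $m\le C(\log T)^{15}$ and maps $Y_t:H^t\to\mathbb R^m$, $t\le T$, with $Y_1=0$ and the following property. For every sequence $x_1,\dots,x_T\in H$, the points $y_t=Y_t(x_1,\dots,x_t)$ satisfy*
$$\frac{|x_s-x_t|}{C(\log T)^6}\le|y_s-y_t|\le|x_s-x_t|\qquad(s,t\le T).$$

The conclusion holds for every sequence, so $x_t$ may depend on $y_1,\dots,y_{t-1}$. See Appendix B for the proof.

By the Gram–Schmidt procedure, we may assume that $H=\mathbb R^n$ with $n\le T$. Repeated points receive their earlier image, so we may assume that the points are distinct. Increasing $T$, we take $T=2^{\ell-1}$ with $\ell$ larger than an absolute constant. We fix
$$M=T^4,\qquad \Lambda=160\ell^3,\qquad \eta=\frac1{20\Lambda}.$$

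### 3.1 A single scale

At scale $r$ we build a partition of unity that never changes near a point once that point has arrived. Distances near $x_t$ are measured using a matrix $G_t$.

**Lemma 1.** *Let $r>0$. Suppose that pairs $(x_t,G_t)$, $t\le T$, arrive successively, where $G_t$ is symmetric, $T^{-1}I\preceq G_t\preceq I$, and*
$$|G_sv|\le2|G_tv|\quad\text{for all }v,\text{ whenever }|x_s-x_t|\le Mr. \tag{3.1}$$
*Let $B_t$ be the ball of radius $r/(20\ell^2)$ about $x_t$. At time $t$, using only the data so far, one can create at most $t$ nonnegative $C^1$ functions $p_\alpha$ on $\mathbb R^n$, with centers $c_\alpha\in\{x_1,\dots,x_t\}$, so that the following hold for every $t$.*

*(i) Functions created after time $t$ vanish on $B_t$. Moreover, $\sum_\alpha p_\alpha=1$ on $B_t$ and $\max_\alpha p_\alpha(x_t)\ge1/(2\ell^2)$.*

*(ii) If $p_\alpha$ is not identically zero on $B_t$, then $|G_t(x_t-c_\alpha)|\le r$.*

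*(iii) For $z,z'\in B_t$,*
$$\sum_\alpha|G_t^{-1}\nabla p_\alpha(z)|\le\frac\Lambda{2r},\qquad \sum_\alpha|\nabla p_\alpha(z)-\nabla p_\alpha(z')|\le\frac{T^2}{r^2}|z-z'| .$$

*(iv) If no $s\le t$ satisfies $r/M\le|x_s-x_t|\le Mr$, then $\nabla p_\alpha(x_t)=0$ for all $\alpha$.*

See Appendix B.1 for the proof. If we attach almost orthogonal unit vectors $a_\alpha$ to these functions, the map $r\sum_\alpha p_\alpha a_\alpha$ separates points at scale $r$.

### 3.2 All scales

Adding these maps over many scales would make the Lipschitz constant grow, and an adversary can use on the order of $T$ scales. We therefore track a matrix $A$ that approximates the derivative of the coarser part of the embedding.

Each new term is weighted by the defects $I-A^\top A$ and $I-AA^\top$, which keeps $A$ a contraction. Each new term also damps $A$, up to an error of small trace norm. The next lemma shows that $A$ then has only polylogarithmically many large singular values. Hence there is always room for new vectors $a_\alpha$.

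**Lemma 2.** *Let $E_0,E_1,\dots$ be matrices of the same size with $\|E_k\|_1\le\Lambda$, at most $T$ of which are nonzero. Set $A_0=0$ and*
$$A_{k+1}=A_k+\eta\,(I-A_kA_k^\top)(E_k-A_k)(I-A_k^\top A_k).$$
*Then, for all $k$,*
$$I-A_k^\top A_k\succeq T^{-1}I,\qquad\|A_k\|_{\rm HS}^2\le4\Lambda\ell .$$

See Appendix B.2 for the proof.

## 4 Randomized inversion

To solve $F(u)=g$, we copy the coefficients of $g$ beyond the $N$-th and solve $f(x)=\mathbf g$. Let $R(x)$ be the $\ell^1$ norm of $f(x)-\mathbf g$. Starting from $x_0$ with $\rho=R(x_0)>0$, put
$$\beta=\frac4\rho\log(2^{N+2}\kappa),\qquad\delta=\frac1{\beta LN},\qquad k(z)=\prod_{i\le N}\frac1\delta\cos^2\Big(\frac{\pi z_i}{2\delta}\Big)\mathbf 1_{|z_i|\le\delta}.$$

One *stage* of the method is a lazy Metropolis chain started at $x_0+z$, with $z$ drawn from the density $k$. At each step the chain stays put with probability $1/2$. Otherwise it draws a new $z$ from $k$ and moves from $x$ to $x+z$ with probability $\min\{1,e^{\beta(R(x)-R(x+z))}\}$. The stage runs for $\lceil C\kappa L^4N^3\log(2NL)\rceil$ steps. Its last point replaces $x_0$ if its residual is at most $\rho/2$.

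**Theorem 3.** *Let $F\in\mathcal F(N,L,\kappa)$, $g\in L^2(D)$ and $\epsilon\in(0,1)$, where without loss of generality $\kappa\le L^{2N}$. Repeating stages from $x_0=0$ produces $u$ with*
$$\|F(u)-g\|_{L^2(D)}\le\epsilon\,\|F(0)-g\|_{L^2(D)}$$
*using, in expectation, at most*
$$C\kappa L^4N^3\log(2NL)\log(2N/\epsilon)$$
*evaluations of $F$ and no derivatives.*

See Appendix C for the proof, which does not use the network structure of $f$. In particular, inversion on $\mathcal F(N,N,1)$ has polynomial randomized cost, while its deterministic cost is at least $\exp(cN^{1/15})$.

**Remark 2.** Suppose that $\|f'-I\|_1\le\tau$ almost everywhere. Since $(f')^{-1}=I-(f')^{-1}(f'-I)$, we have $e^{-L\tau}\le|\det f'|\le e^\tau$. Thus $\kappa$ is independent of the rank for layers with a uniform trace-class bound on the derivative of their nonlinear part.

## 5 Discussion

Theorem 1 concerns access to an operator through evaluations and derivatives, as when a simulator or a trained surrogate is called by a solver. It is not a hardness result for networks whose weights are available. The hard networks are large, and knowing their two layers gives the inverse explicitly.

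Two questions are not settled here. The superpolynomial lower bound needs $L$ to grow polylogarithmically with $N$, so it does not cover constant $L$. Theorem 3 is polynomial only when $\kappa$ is polynomially bounded, whereas a general bi-Lipschitz map may have exponentially large $\kappa$. We have not tried to optimize the exponents.

## 6 Conclusion

Existence, uniqueness and Lipschitz stability do not make a neural operator equation tractable for deterministic solvers. For volume-preserving operators, randomization reduces the cost from exponential to polynomial. The obstruction is that a finite-rank bijection can imitate a non-surjective embedding for exponentially many adaptive queries.

## References

1. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek. Hit-and-Run for sampling and planning in non-convex spaces. AISTATS, 2017. arXiv:1610.08865.
2. R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
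3. I. Bárány, Z. Füredi. Computing the volume is difficult. Discrete Comput. Geom. 2, 1987.
4. J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.
5. J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms 1, 1980.
6. R. Bhatia. *Matrix Analysis*. Springer, 1997.
7. S. Bhore, A. Filtser, C. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. arXiv:2310.14078.
8. S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields 107, 1997.
9. P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC, 1987.
10. L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.
11. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM 38, 1991.
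12. T. Furuya, M. Puthawala, M. Lassas, M. de Hoop. Globally injective and bijective neural operators. NeurIPS, 2023.
13. T. Furuya, M. Puthawala, M. de Hoop, M. Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393.
14. M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
15. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 1989.
16. P. Indyk, A. Magen, A. Sidiropoulos, A. Zouzias. Online embeddings. APPROX, 2010.
17. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.
18. M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023. arXiv:2302.08300.
19. V. Klee. Some topological properties of convex sets. Trans. Amer. Math. Soc. 78, 1955.
20. G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.
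21. N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13, 1993.
22. S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC, 2019.
23. J. Nash. $C^1$ isometric imbeddings. Ann. of Math. 60, 1954.
24. I. Newman, Y. Rabinovich. Online embedding of metrics. arXiv:2303.15945.
25. B. Polyak. Gradient methods for minimizing functionals. Zh. Vychisl. Mat. Mat. Fiz. 3, 1963.

# Appendix

## A Details of Section 2

### A.1 Proof of Proposition 1

Let $P$ be the projection onto a uniformly random subspace of dimension $n/2$. A fixed unit vector $v$ satisfies $1/4\le|Pv|^2\le3/4$ with probability at least $1-2e^{-cn}$ [17]. By a union bound, there is an orthogonal splitting in which both components of every $x_s-x_t$ and every $y_s-y_t$ have at least half of its length.

In this splitting, write $x_t=(a_t,b_t)$ and $y_t=(a_t',b_t')$. Then $a_t\mapsto b_t'-b_t$ is $4$-Lipschitz, and $b_t'\mapsto a_t'-a_t$ is $4\Delta$-Lipschitz.

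We claim that a $K$-Lipschitz map on a finite set extends to a $3K$-Lipschitz ReLU network that is constant near each data point.

First extend the map by constants to small balls around the data points, and by zero outside a large ball. For suitable radii the result is $2K$-Lipschitz. Kirszbraun's theorem extends it to the whole space with the same constant. Mollifying at a small radius gives a smooth, compactly supported, $2K$-Lipschitz map that is still constant near the data.

Now interpolate on a fine uniform triangulation. The derivatives of the interpolants converge uniformly, so a fine enough interpolant is $3K$-Lipschitz and constant near the data. It is continuous with finitely many affine pieces, and every such map is a ReLU network [2, Theorem 2.1]. This proves the claim.

Let $g_1,g_2$ be these extensions of the two maps, and set
$$S_1(a,b)=(a,b+g_1(a)),\qquad S_2(a,b)=(a+g_2(b),b).$$
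The maps $S_1^{\pm1}$ are $13$-Lipschitz and the maps $S_2^{\pm1}$ are $13\Delta$-Lipschitz. The composition $f=S_2\circ S_1$ sends $(a_t,b_t)$ first to $(a_t,b_t')$ and then to $(a_t',b_t')$. It is a translation near $x_t$. ∎

Omitting the interpolation step gives Remark 1(ii).

### A.2 Proof of Theorem 1

Choose an integer $T$ such that $\log T$ is a sufficiently small constant multiple of $\min\{N^{1/15},L^{1/6}\}$, up to rounding. Let $m$ and $\Delta=C(\log T)^6$ be given by Theorem 2. Then $169\Delta\le L$, and there is an even $n\le N$ with $n>m$ and $n\ge C\log T$. Decreasing $c$, we may assume that the method makes at most $T-2$ queries. Identify $\mathbb R^m$ with a subspace of $\mathbb R^n$ orthogonal to the first coordinate axis.

Apply Theorem 2 in $H=\mathbb R^n$, starting with $x_1=y_1=0$. When the method queries $u$, let the next point $x_t$ consist of the first $n$ coefficients of $u$. Answer with the germ at $u$ of the translation by
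$$\sum_{k\le n}(y_t-x_t)_k\varphi_k .$$
Treat the output of the method as one more query.

Apply Proposition 1 to the distinct pairs $(x_t,y_t)$, and extend $f$ by the identity in the remaining coordinates. The resulting $F$ belongs to $\mathcal F(N,L,1)$, fixes $0$, and has exactly the germs given as answers. The method is deterministic, so on this $F$ it produces the same queries and output. At each of these points, $\langle F(u),\varphi_1\rangle=(y_t)_1=0$. Hence $\|F(u)-\varphi_1\|_{L^2(D)}\ge1$. ∎

## B Details of Section 3

### B.1 Proof of Lemma 1

Put $h=r/(10\ell^2)$ and $[a]=\min\{1,\max\{0,a\}\}$. Define
$$d_s(z)=\frac{|G_s(z-x_s)|}h,\qquad \bar d_t=\min_{s\le t}d_s,\qquad \mathcal E_s=\{d_s\le\ell+2\}.$$

**Step 1: weights on times.** Let $2^{\nu(t)}$ be the largest power of two dividing $t$, so that $0\le\nu(t)\le\ell-1$. Set $W_0=0$ and
$$\chi_t=[\nu(t)+2-\bar d_t],\qquad W_t=\max_{s\le t}\chi_s,\qquad\lambda_t=W_t-W_{t-1}\ge0 .$$
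If $\lambda_t(z)>0$, then $\bar d_t(z)<\nu(t)+2\le\ell+1$. On the ball $B(x_t,h)$ we have $\chi_t=1$. There, $\lambda_1+\dots+\lambda_t=1$ and all later weights vanish.

At any point $z$, at most $\ell$ weights are positive. Indeed, suppose that $s<t$, $\nu(s)=\nu(t)=j$ and $\lambda_s(z)>0$. Some integer $u$ strictly between $s$ and $t$ has $\nu(u)\ge j+1$. Then
$$\bar d_u(z)\le\bar d_s(z)<j+2\le\nu(u)+1 .$$
Thus $\chi_u(z)=1$, and so $\lambda_t(z)=0$.

**Step 2: a partition for each time.** Fix $t$. Join $s,s'\le t$ by an edge if $\mathcal E_s\cap\mathcal E_{s'}\ne\emptyset$. We partition the vertices into clusters with at most $\ell$ colors, as in [21].

Start with the graph induced on the uncolored vertices, and pick a vertex as a center. Take the least $j$ for which its ball of radius $j+1$ has at most twice as many vertices as its ball of radius $j$. Then $2^j\le T$, so $j\le\ell-1$. Make the smaller ball a cluster, remove the larger ball for this round, and repeat.

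The clusters formed in one round are mutually nonadjacent and contain at least half of the uncolored vertices. Give them a new color. After $\ell$ rounds, every vertex is colored.

For a cluster $S$, let $b_S=[\ell+2-\min_{s\in S}d_s]$. At each point, at most one $b_S$ of each color is positive. Also, $\max_Sb_S=1$ wherever $\lambda_t>0$. Order the clusters and put
$$\mu_S=\max_{S'\le S}b_{S'}-\max_{S'<S}b_{S'},\qquad q_{(t,S)}=\lambda_t\mu_S ,$$
where an empty maximum is zero. Let $c_{(t,S)}$ be the point indexed by the center of $S$.

**Step 3: estimates on $B(x_t,h)$.** On this ball, the functions $q_\alpha$ created after time $t$ vanish. The others sum to one, and at most $\ell^2$ of them are positive at any point.

Suppose that $q_\alpha(z)>0$ for some $z$ in the ball. Following a path in the cluster, we write $z-c_\alpha$ as a sum of at most $2\ell-1$ vectors $\pm(z'-x_s)$ with $z'\in\mathcal E_s$. Each has Euclidean length at most $T(\ell+2)h$, so all these $x_s$ lie within $Mr$ of $x_t$. By (3.1),
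$$|G_t(x_t-c_\alpha)|\le h+2(2\ell-1)(\ell+2)h\le r. \tag{B.1}$$

At almost every $z$ in the ball, the gradient of each running maximum above is either zero or $-\nabla d_s(z)$ for some $s$ with $z\in\mathcal E_s$. For such $s$, (3.1) gives $|G_t^{-1}\nabla d_s|\le2/h$. Thus $|G_t^{-1}\nabla\lambda_s|$ and $|G_t^{-1}\nabla\mu_S|$ are at most $4/h$.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. The product rule and the two sparsity bounds therefore give, almost everywhere,
$$\sum_\alpha|\nabla q_\alpha|\le\sum_\alpha|G_t^{-1}\nabla q_\alpha|\le\frac{8\ell}h=\frac\Lambda{2r}. \tag{B.2}$$

**Step 4: smoothing.** Let $p_\alpha(z)$ be the average of $q_\alpha$ over $B(z,\sigma)$, where $\sigma=h/(16\ell^3)$. For $z\in B_t=B(x_t,h/2)$, this ball lies in $B(x_t,h)$.

Some $q_\alpha(x_t)$ is at least $\ell^{-2}$, and averaging changes it by at most $8\ell\sigma/h=1/(2\ell^2)$. This proves (i). Property (ii) follows from (B.1), and the first bound in (iii) follows from (B.2).

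The normalized indicators of $B(z,\sigma)$ and $B(z',\sigma)$ differ in $L^1$ by at most $n|z-z'|/\sigma$. The second sum in (iii) is therefore at most $12800\,\ell^8n|z-z'|/r^2$. This suffices because $n\le T$ and $\ell$ is large.

Under the hypothesis of (iv), each $s\le t$ has either $d_s\le1$ throughout $B_t$ or $d_s\ge\ell+2$ throughout $B_t$. All the functions $\chi_s$ and $b_S$ created up to time $t$ are then constant on $B_t$. Hence every $p_\alpha$ is constant near $x_t$. ∎

### B.2 Proof of Lemma 2

**One step.** Suppose that $\|A\|<1$. Write $G=I-A^\top A$, $Q=I-AA^\top$ and $X=E-A$. Note that $\eta\|X\|\le1/10$. Let $A_+=A+\eta QXG$. Since $QA=AG$,
$$G_+:=I-A_+^\top A_+=G-GZG,\qquad Z=\eta(A^\top X+X^\top A)+\eta^2X^\top Q^2X .$$
We have $\|Z\|\le1/4$ and $0\prec G\preceq I$. Hence $G_+\succ0$, so $\|A_+\|<1$, and
$$G_+^{-1}=G^{-1}+Z(I-GZ)^{-1}.$$

Let $Z_*$ and $G_*$ be the values of $Z$ and $G_+$ when $E=0$. Then $\|Z-Z_*\|_1\le2.1\,\eta\|E\|_1$, and
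$$\|G_+^{-1}-G_*^{-1}\|_1=\|(I-ZG)^{-1}(Z-Z_*)(I-GZ_*)^{-1}\|_1\le4\eta\|E\|_1. \tag{B.3}$$

The matrix $Z_*=-(2\eta I-\eta^2G^2)(I-G)$ is a function of $G$. Computing on each eigenvector of $G$ gives
$$G_*^{-1}\preceq G^{-1}-\frac{2\eta-\eta^2}{1+2\eta}(I-G)\preceq G^{-1}-\eta(I-G). \tag{B.4}$$

**Eigenvalues.** Let $\theta_i^k\ge1$ be the eigenvalues of $(I-A_k^\top A_k)^{-1}$ in decreasing order, and put $\gamma(\theta)=1-1/\theta$. Both $\gamma(\theta)$ and $\theta-\eta\gamma(\theta)$ increase on $[1,\infty)$.

By Lidskii's theorem, the $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference [6, Section III.4]. Together with (B.3), (B.4) and the monotonicity of eigenvalues, this gives numbers $e_i^k\ge0$ such that
$$\theta_i^{k+1}\le\theta_i^k-\eta\gamma(\theta_i^k)+e_i^k,\qquad\sum_ie_i^k\le4\eta\|E_k\|_1. \tag{B.5}$$
In particular, $\theta_i^k\le1+4\eta\Lambda T\le T$. This is the first assertion.

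**The Hilbert–Schmidt bound.** Fix $i,k$ with $\theta_i^k>1$, and let $1\le a<\theta_i^k$. Since $\theta_i^0=1$, there is a least $\tau\ge1$ with $\theta_i^{k-\tau}\le a$. By monotonicity,
$$\theta_i^{k-\tau+1}\le a-\eta\gamma(a)+e_i^{k-\tau}.$$
In each later step up to time $k$, the subtracted term in (B.5) is at least $\eta\gamma(a)$. Therefore
$$a<\theta_i^k\le a-\tau\eta\gamma(a)+\sum_{j=1}^\tau e_i^{k-j}.$$
Divide by $\tau$, use $1/\tau\le1/j$, and let $a\uparrow\theta_i^k$. We obtain
$$\eta\gamma(\theta_i^k)\le\sum_{j=1}^k\frac{e_i^{k-j}}j ,$$
which also holds when $\theta_i^k=1$. Summing over $i$, and recalling that at most $T$ of the matrices $E_j$ are nonzero, gives
$$\|A_k\|_{\rm HS}^2=\sum_i\gamma(\theta_i^k)\le4\sum_{j=1}^k\frac{\|E_{k-j}\|_1}j\le4\Lambda\sum_{j=1}^T\frac1j\le4\Lambda\ell .\qquad∎$$

### B.3 Proof of Theorem 2

Put
$$\xi=\frac\eta{200\ell^2},\qquad m_0=\Big\lceil\frac{32\Lambda\ell}{\xi^2}\Big\rceil=O(\ell^{14}).$$
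For each integer $0\le i<16(\ell-1)$, we construct an online map $w=w_i$ into $\mathbb R^{m_0}$ using the scales
$$r_k=2^iM^{-4k},\qquad k\in\mathbb Z .$$
Every integer power of two is such a scale for exactly one pair $(i,k)$.

Fix $i$. Call level $k$ *active* for $x_t$ if $r_k/M\le|x_s-x_t|\le Mr_k$ for some $s\le t$. These intervals are disjoint for different $k$, so each point has at most $T$ active levels.

**Step 1: the construction.** We define $m_0\times n$ matrices $A_k(x_t)$ by induction on $t$ and, for fixed $t$, on $k$. Set $A_k(x_t)=0$ whenever $r_k>M\operatorname{diam}\{x_1,\dots,x_t\}$.

At level $k$, apply Lemma 1 with
$$r=r_k,\qquad G_t=I-A_k(x_t)^\top A_k(x_t).$$
When a function $p_\alpha$ is created, give it a unit vector $a_\alpha\in\mathbb R^{m_0}$ such that
$$|A_k(c_\alpha)^\top a_\alpha|\le\xi,\qquad|\langle a_\alpha,a_{\alpha'}\rangle|\le\xi \tag{B.6}$$
for all earlier $\alpha'$ of that level. For $\|A\|\le1$, write $G=I-A^\top A$ and $Q=I-AA^\top$, and set
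$$U_k(A,z)=\eta Q\sum_\alpha p_\alpha(z)\big(r_ka_\alpha+AG(c_\alpha-z)\big).$$
Define
$$u_k(x_t)=U_k(A_k(x_t),x_t),\qquad A_{k+1}(x_t)=A_k(x_t)+\partial_zU_k(A_k(x_t),x_t),$$
$$w(x_t)=\sum_{k\in\mathbb Z}\big(u_k(x_t)-u_k(x_1)\big).$$

By Lemma 1(i), later arrivals do not change these values. The initial levels are inactive, so the recursion agrees with the initialization. At those levels $x_t\in B_1$, and hence $u_k(x_t)=u_k(x_1)$.

By Lemma 1(ii), $|u_k(x_t)|\le2\eta r_k$. The series defining $w$ therefore converges.

Steps 2 and 3 verify that the hypotheses of Lemma 1 hold at level $k$ and that (B.6) can be achieved. This verification uses Lemma 1 only at levels $j<k$, so the induction is well founded.

**Step 2: bounds on the matrices.** On the ball $B_t$ of level $j$, we have $\sum p_\alpha=1$ and $\sum\nabla p_\alpha=0$. Hence
$$\partial_zU_j(A,z)=\eta Q\sum_\alpha\big(r_ja_\alpha+AG(c_\alpha-x_t)\big)\nabla p_\alpha(z)^\top-\eta QAG. \tag{B.7}$$
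For $A=A_j(x_t)$, this equals $\eta Q(E-A)G$, where
$$E=\sum_\alpha\big(r_ja_\alpha+AG(c_\alpha-x_t)\big)\big(G^{-1}\nabla p_\alpha(z)\big)^\top .$$
Lemma 1(ii) and (iii) give $\|E\|_1\le\Lambda$. In particular,
$$\|\partial_zU_j(A_j(x_t),z)\|\le\tfrac1{10}\qquad(z\in B_t). \tag{B.8}$$

At $z=x_t$, Lemma 1(iv) gives $E=0$ unless level $j$ is active for $x_t$. Lemma 2 therefore yields
$$I-A_k(x_t)^\top A_k(x_t)\succeq T^{-1}I,\qquad\|A_k(x_t)\|_{\rm HS}^2\le4\Lambda\ell .$$

A uniformly random unit vector $a$ consequently has $\mathbb E|A_k(c_\alpha)^\top a|^2\le\xi^2/8$. It violates the first condition in (B.6) with probability at most $1/8$. There are at most $T^2$ earlier vectors, so it violates the second with probability at most $2T^2e^{-m_0\xi^2/2}<1/2$. Thus (B.6) can be achieved.

We also record three crude bounds. Lemma 1(ii) gives $|c_\alpha-x_t|\le Tr_j$ for the functions that do not vanish on $B_t$. On the set $\|A\|\le1$, the maps $A\mapsto Q$ and $A\mapsto QAG$ are $2$- and $5$-Lipschitz, respectively. By (B.7) and Lemma 1(iii), for contractions $A,A'$ and $z,z'\in B_t$,
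$$\begin{aligned}|U_j(A,z)-U_j(A',z)|&\le Mr_j\|A-A'\|,\\ \|\partial_zU_j(A,z)-\partial_zU_j(A',z)\|&\le M\|A-A'\|,\\ \|\partial_zU_j(A,z)-\partial_zU_j(A,z')\|&\le M|z-z'|/r_j .\end{aligned} \tag{B.9}$$

**Step 3: the matrices vary slowly.** Let $x\ne x'$ be two of the points. Put
$$v=x'-x,\qquad\rho=|v|,\qquad\delta_j=\|A_j(x')-A_j(x)\| .$$
Suppose that $\rho\le Mr_k$. For $j<k$ we have $r_j\ge M^3\rho$, so $x'$ lies in the level-$j$ ball about $x$.

Let $\iota_j=1$ if level $j$ is active for $x$ or $x'$, and let $\iota_j=0$ otherwise. When $\iota_j=0$, (B.7) shows that $\partial_zU_j(A,x)=\partial_zU_j(A,x')$. Thus (B.9) gives
$$\delta_{j+1}\le(1+M)\delta_j+\iota_jM\rho/r_j ,$$
and hence
$$r_{j+1}\delta_{j+1}\le2M^{-3}(r_j\delta_j+\iota_j\rho).$$
We have $\sum_j\iota_j\le2T$, and $\delta_j=0$ for all sufficiently negative $j$. Summing over $j<k$ gives
$$\sum_{j\le k}r_j\delta_j\le8TM^{-3}\rho,\qquad\text{and in particular}\qquad\delta_k\le1/M. \tag{B.10}$$

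The level-$k$ matrices $G$ at $x$ and $x'$ thus differ in norm by at most $2/M\le1/T$. Both are at least $T^{-1}I$, so (3.1) holds. This closes the induction.

**Step 4: the upper bound.** Take the unique $k$ with $Mr_{k+1}<\rho\le Mr_k$. For $j<k$, (B.9) and Taylor's formula give
$$\big|u_j(x')-u_j(x)-(A_{j+1}(x)-A_j(x))v\big|\le Mr_j\delta_j+M\rho^2/r_j .$$
By (B.10), these errors sum to at most $(8T+2)M^{-2}\rho\le\rho/M$. The linear terms telescope. The levels $j>k$ contribute at most $r_{k+1}\le\rho/M$. Therefore
$$\big|w(x')-w(x)-A_k(x)v-(u_k(x')-u_k(x))\big|\le2\rho/M. \tag{B.11}$$

If $x'$ lies in the level-$k$ ball about $x$, then (B.8)–(B.10) give
$$|u_k(x')-u_k(x)|\le Mr_k\delta_k+\rho/10\le\rho .$$
Otherwise $r_k\le20\ell^2\rho$, and the same difference is at most $4\eta r_k\le\rho$. In both cases,
$$|w(x')-w(x)|\le3\rho .$$

**Step 5: the lower bound.** Choose $i$ and $k$ so that $r=r_k$ satisfies $8r\le\rho<16r$. Then (B.11) applies with this $k$. Write $A=A_k(x)$ and $G=I-A^\top A$.

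If $|Av|\ge\rho/2$, then (B.11) and $|u_k|\le2\eta r$ give $|w(x')-w(x)|\ge\rho/4$.

Suppose instead that $|Av|<\rho/2$. Then $|Gv|>\rho/2\ge4r$. Choose $\alpha$ of level $k$ with $p_\alpha(x)\ge1/(2\ell^2)$. We have $p_\alpha(x')=0$, since otherwise Lemma 1(ii) and (3.1) would give $|Gv|\le3r$.

Both $x$ and $x'$ lie within $(T+16)r\le Mr$ of $c_\alpha$. By (B.6) and (B.10),
$$|A_k(z)^\top a_\alpha|\le\xi+1/M\le2\xi\qquad(z=x,x').$$
It follows that
$$\big|\langle u_k(z),a_\alpha\rangle-\eta r\,p_\alpha(z)\big|\le7\eta\xi r\qquad(z=x,x').$$
Indeed, removing the factor $Q$ costs at most $4\eta\xi r$. The other vectors $a_{\alpha'}$ contribute at most $\eta\xi r$. The terms containing $c_{\alpha'}-z$ contribute at most $2\eta\xi r$.

Also $|\langle Av,a_\alpha\rangle|\le32\xi r$. Hence (B.11) gives
$$\langle w(x)-w(x'),a_\alpha\rangle\ge\frac{\eta r}{2\ell^2}-14\eta\xi r-32\xi r-\frac{32r}M\ge\frac{\eta r}{4\ell^2}\ge\frac{c\rho}{\ell^5}.$$

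**Step 6: conclusion.** Let
$$y_t=\frac1{12\sqrt\ell}\big(w_i(x_t)\big)_{0\le i<16(\ell-1)} .$$
The dimension is $O(\ell^{15})$, and $y_1=0$. Step 4 gives $|y_s-y_t|\le|x_s-x_t|$. Step 5 gives $|y_s-y_t|\ge c\ell^{-11/2}|x_s-x_t|$. ∎

## C Proof of Theorem 3 in Section 4

Consider one stage. Its chain is reversible with respect to the probability measure $\mu$ with density $e^{-\beta R}/Z$.

**The stationary measure.** Let $\nu$ be the product Laplace measure with density proportional to $e^{-\beta|y-\mathbf g|_1}$. By the change of variables formula, the density of $f_\#\mu$ with respect to $\nu$ has essential supremum at most $\kappa$ times its essential infimum. In particular, this density is at most $\kappa$. Since $\int e^{\beta|y-\mathbf g|_1/2}\,d\nu=2^N$, Markov's inequality gives
$$\mu(R>\rho/2)\le\kappa2^Ne^{-\beta\rho/4}=\tfrac14. \tag{C.1}$$

The measure $\nu$ satisfies $\operatorname{Var}_\nu h\le4\beta^{-2}\int|\nabla h|^2d\nu$ [8]. Comparing densities, and using that $f^{-1}$ is $L$-Lipschitz, we obtain for bounded Lipschitz $h$
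$$\operatorname{Var}_\mu h\le\frac{4\kappa L^2}{\beta^2}\int|\nabla h|^2\,d\mu. \tag{C.2}$$

**The spectral gap.** For bounded measurable $h$, put
$$\bar h=k*h,\qquad V(x)=\int\big(h(x+z)-h(x)\big)^2k(z)\,dz .$$
Jensen's inequality gives $|\bar h-h|^2\le V$. For every unit vector $e$, we have $\int\partial_ek=0$ and $\int(\partial_ek)^2/k=\pi^2/\delta^2$. The Cauchy–Schwarz inequality then gives $|\nabla\bar h|^2\le\pi^2V/\delta^2$. Applying (C.2) to $\bar h$ yields
$$\operatorname{Var}_\mu h\le2\int|h-\bar h|^2d\mu+2\operatorname{Var}_\mu\bar h\le81\kappa L^4N^2\int V\,d\mu .$$

Every proposal changes $R$ by at most $LN\delta=1/\beta$, so it is accepted with probability at least $e^{-1}$. The Dirichlet form of the lazy chain is therefore at least $(4e)^{-1}\int V\,d\mu$. Its spectrum is nonnegative, and its spectral gap is at least $(900\kappa L^4N^2)^{-1}$.

**The initial distribution.** Since $|\det f'|\ge L^{-N}$, we have $Z\le(2L/\beta)^N$. The initial density is at most $\delta^{-N}$ and is supported where $\beta R\le\beta\rho+1$. Its density relative to $\mu$ is therefore at most
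$$(2NL^2)^Ne^{\beta\rho+1}\le\exp\big(CN\log(2NL)\big),$$
where we used $\kappa\le L^{2N}$.

By the spectral gap bound, after $C\kappa L^4N^3\log(2NL)$ steps the law of the chain is within total variation distance $1/4$ of $\mu$. By (C.1), each stage halves the residual with probability at least $1/2$.

The initial residual is at most $\sqrt N\,\|F(0)-g\|_{L^2(D)}$, and $R$ dominates the Euclidean residual. Thus $\lceil\log_2(\sqrt N/\epsilon)\rceil$ successful stages suffice. The expected total number of stages is at most twice this. ∎
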